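\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\e}{{\mathbb{E}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\ind}{{\mathbf{1}}}
\allowdisplaybreaks

\title{Minimum Age of Information in Massive Scale Networks\\ with Packet Errors and Rate-Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An age-agnostic scheduler uses no feedback, while an age-aware scheduler learns the fate of every packet. We determine the minimum weighted age of information (AoI) of a large network between these extremes. The $N$ sources send uncoded generate-at-will packets and have heterogeneous weights, service times and drop probabilities. A single monitor informs the scheduler over a discrete memoryless link with a capacity of $R$ bits per unit time. We give a lower bound that holds for every $N$, every scheduler and every feedback encoder. We prove that it is attained within a factor $1+o(1)$ as $N\to\infty$, provided that the heterogeneity is bounded, the link delay is $o(N)$, idling is allowed, and the two ends share a clock and randomness. The bound is a convex program built from a single-source age factor, which is computable with an explicit error bound. We also give a closed form for the excess of this factor over one. It is correct within absolute constant factors for all drop probabilities and rates, and it is asymptotically exact as it tends to zero. Under the same assumptions, the entropy rate of the drop process is the capacity threshold for age-aware performance, and $b$ feedback bits per delivered packet come within a factor $1+1/(2^b-1)+o(1)$ of that performance. The excess $2^{-b}$ is asymptotically tight for large $b$ as the drop probability tends to one.
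\end{abstract}

\section{Introduction}\label{sec:intro}
In a multi-source status update system, a server decides which source may next use a shared channel to update a monitor. The age of information (AoI) of source-$n$ at time $t$, denoted by $\Delta_n(t)$, is the time since the generation of the freshest source-$n$ packet at the monitor \cite{survey}. The usual objective is the weighted AoI, which is a weighted sum of the time-average ages. Massive internet of things (IoT) networks pose this problem with thousands of sources and unreliable links.

Two families of schedulers are in common use. Age-aware schedulers \cite{kadota} track the ages, and so they need the outcome of every transmission. Age-agnostic schedulers \cite{eywa,gamgam,source} need no outcomes at all. Liyanaarachchi, Ulukus and Akar \cite{source} design cyclic schedulers of the second kind for massive networks with packet errors. One of their reasons is that the monitor may be far from the server, behind a slow and lossy reverse channel, so that the server cannot keep a copy of the ages.

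Giving up feedback is costly. In a large network with a common drop probability $p$, it multiplies the best weighted AoI by at least about $1+p$ \cite{zhu}. On the other hand, a poor reverse channel still carries some information, and the monitor need not use it for per-packet acknowledgments. It can describe many sources jointly and approximately. This raises the question that we study: \emph{what is the smallest weighted AoI that a given reverse channel permits, over all schedulers and all ways of using that channel?}

We answer it for the service time and packet error model of \cite{source}. Our contributions are the following.
\begin{itemize}
\item We define an age factor $\rho_p(r)$ for a source that has drop probability $p$ and is given $r$ feedback bits per transmission. It falls from $1+p$ at $r=0$ to $1$ at the binary entropy $r=h(p)$. Finite convex programs compute it with an explicit error bound (Lemma~\ref{lem:prop}).
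\item For every $N$, the weighted AoI is at least the value $J(R)$ of a convex program that divides channel time and feedback bits among the sources. We construct a scheme that attains $(1+o(1))J(R)$ as $N\to\infty$ (Theorem~\ref{thm:main}). The construction assumes bounded heterogeneity and a link delay of $o(N)$, and it uses idling, a common clock and shared randomness. In this regime the reverse link matters only through its capacity $R$.
\item We give a closed form $\varphi_p(r)$ for the excess $\rho_p(r)-1$. Their ratio is bounded above and below by absolute constants, and it tends to one as $\varphi_p(r)\to0$, uniformly in $p$ and $r$ (Theorem~\ref{thm:closed}).
\item Under the assumptions of the construction, we obtain the capacity threshold for age-aware performance. We also show that a few bits per delivered packet recover most of the benefit of feedback (Corollary~\ref{cor:main}).
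\end{itemize}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:model} gives the model. Section~\ref{sec:single} analyzes one source and Section~\ref{sec:multi} treats the network. Section~\ref{sec:closed} derives the closed form. Section~\ref{sec:num} gives consequences and numerical examples, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
The two ends of the trade-off have been studied separately. For unit service times, \cite{kadota} proves a square-root lower bound under perfect feedback. Zhu, Lo, Lin and Zhang \cite{zhu} prove its zero-feedback counterpart, with the extra factor $1+p_n$ for source-$n$, and attain it when perfectly periodic schedules with the optimal rates exist. Cyclic schedulers for more general instances are designed in \cite{eywa,gamgam,source}. For unit service times, our bound reduces to these two bounds at $R=0$ and at large $R$, up to additive constants.

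Between the two ends, earlier AoI work fixes the feedback to be acknowledgments of individual packets. These may be costly \cite{munari}, delayed \cite{banerjee,zhao}, or delayed and lossy \cite{zhu}. Here the content of the feedback is part of the optimization. Joint encoding of control messages for many users appears in massive random access, both for collision-free scheduling \cite{kang} and for acknowledgments with false positives \cite{kalor}. These works do not have an AoI objective.

Our single-source problem is a nonanticipative rate-distortion problem in the sense of Gorbunov and Pinsker \cite{gp}. It is known that such functions become operational when many independent processes are encoded in parallel \cite{tsm,sr}. We use this principle, together with the channel simulation lemma of Li and El Gamal \cite{li}. In our problem the processes also compete for one server, and the feedback determines when each of them takes its next step. The late acknowledgment strategy of Section~\ref{sec:closed} is a relative of the geometric server in timing channels \cite{bedekar}, and the law $2^{-b}$ parallels the rate-distortion function of a Poisson process \cite{verdu}. Our converse has to cover arbitrary real-valued changes to the transmission times, with a distortion that has memory.

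\section{System Model}\label{sec:model}
There are $N$ sources with weights $w_n>0$, where $\sum_n w_n=1$. When the server schedules source-$n$, the source takes a fresh sample and transmits it without preemption. The transmission lasts for a random time $S_n$ with mean $s_n>0$ and finite second moment $q_n$. It reaches the monitor with probability $u_n>0$, and is dropped with probability $p_n=1-u_n$. All service times and outcomes are independent. This is the model of \cite{source}, except that we let the server idle. There is no coding across forward packets.

The server does not observe the outcomes. The monitor has a reverse link to the server, which is a discrete memoryless channel used at times $1/\nu,2/\nu,\dots$. Its capacity is $R$ bits per unit time, and each output reaches the server after a fixed delay $d\ge0$. A noiseless bit pipe is a special case.

A \emph{scheme} consists of a feedback encoder and a scheduler, which share a clock and a source of randomness. The encoder may use everything that has happened so far, although our construction uses only the delivered packets. The scheduler may use its past actions, the past service times and the link outputs received so far. With zero initial ages, the weighted AoI of a scheme is
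\begin{align}
\Delta=\limsup_{T\to\infty}\frac1T\sum_{n=1}^N w_n\,\e\int_0^T\Delta_n(t)\,dt,
\end{align}
and $\Delta^*$ is its infimum over all schemes. Every cyclic scheduler is a scheme with $R=0$.

We say that a sequence of systems with $N\to\infty$ is in the \emph{massive scale regime} if the law and the rate of use of the reverse channel are fixed, $d=o(N)$, and for a fixed $\gamma\ge1$ and all $n$,
\begin{align}\label{eq:A}
\frac1{\gamma N}\le w_n\le\frac\gamma N,\qquad u_n\ge\frac1\gamma,\qquad s_n\ge\frac1\gamma,\qquad q_n\le\gamma .
\end{align}
Throughout, $\log$ has base two and $h$ is the binary entropy function.

\section{AoI Analysis of a Single Source}\label{sec:single}
\subsection{Rate-Distortion Formulation}
Fix $p\in[0,1)$ and let $u=1-p$. Let $Z_1,Z_2,\dots$ be i.i.d.\ Bernoulli$(u)$ variables, where $Z_k=1$ means that the $k$th transmission succeeds. Let $x_k$ be the gap between the starts of transmissions $k$ and $k+1$. Define
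\begin{align}\label{eq:level}
a_0=0,\qquad a_k=(1-Z_k)a_{k-1}+x_k ,
\end{align}
which is the age just before transmission $k+1$. If $i$ is the last success up to $k$, with $i=1$ when there is none, then $a_k=x_i+\dots+x_k$. We write $G_k=k-i+1$ for the number of terms. It is stochastically dominated by a geometric variable $G$ with mean $1/u$.

With perfect feedback, one can keep $a_k=1$ by retransmitting at once after each failure. We measure the departure from this ideal. A \emph{$K$-strategy} is a random vector $x^K\in[0,1]^K$, jointly distributed with $Z^K$, such that $(Z^k,x^k)$ is independent of $(Z_{k+1},\dots,Z_K)$ for each $k$. Its \emph{rate} is $I(Z^K;x^K)/K$ and its \emph{distortion} is $\frac1K\sum_{k\le K}\e(a_k-1)^2$. Let $D_p^K(r)$ be the least distortion at rate at most $r$, and define
\begin{align}
D_p(r)=\sup_K D^K_p(r),\qquad \rho_p(r)=\frac1{1-D_p(r)} .
\end{align}
We call $\rho_p$ the \emph{age factor}.

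The joint laws of $K$-strategies form a compact convex set. On this set the distortion is linear and continuous, and the rate is convex and lower semicontinuous. Hence the minimum is attained, and $D_p^K$ is nonincreasing, convex and continuous on $[0,\infty)$.

\subsection{Properties of the Age Factor}
The first lemma cuts a run of random length into $K$-strategies.

\begin{lemma}\label{lem:cut}
Let $x_1,x_2,\ldots\in[0,1]$ be random, and let $M\ge0$ be a random integer with $0<\e M<\infty$. Suppose that $(Z^k,x^k,\min\{M,k+1\})$ is independent of $(Z_{k+1},Z_{k+2},\dots)$ for each $k\ge0$, and that $I(Z^\infty;x^\infty,M)\le I$. Then
\begin{align}
\e\sum_{k\le K\lceil M/K\rceil}(a_k-1)^2\ \ge\ \e M\cdot D_p^K\Big(\frac I{\e M}\Big).
\end{align}
\end{lemma}

\begin{proof}
For $j\ge0$, condition on $P_j=(Z^{jK+1},x^{jK},\min\{M,jK+1\})$, which determines whether $M>jK$. Put $x'_1=\min\{a_{jK+1},1\}$ and let $Z'_1$ be an independent Bernoulli$(u)$ variable. For $2\le i\le K$, put $(x'_i,Z'_i)=(x_{jK+i},Z_{jK+i})$. Given $P_j$, this is a $K$-strategy. Its $i$th age either equals $a_{jK+i}$ or lies between $1$ and $a_{jK+i}$. Hence the conditional mean of $\sum_{i\le K}(a_{jK+i}-1)^2$ is at least $KD_p^K(I_j/K)$, where $I_j$ is the mutual information of this strategy for the realized $P_j$. By the chain rule,
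\begin{align}
\sum_j\e I_j\le\sum_j I(Z_{jK+2},\dots,Z_{jK+K};x^\infty,M\mid Z^{jK+1})\le I .
\end{align}
Sum over the blocks with $M>jK$ and apply Jensen's inequality. This gives the lower bound $M'D_p^K(I/M')$, where $M'=K\,\e\lceil M/K\rceil\ge\e M$. That expression is nondecreasing in $M'$.
\end{proof}

Take an optimal $K$-strategy of rate at most $r$, round its gaps down to multiples of $1/K$, and repeat it independently on successive blocks of $K$ transmissions. We call the result the \emph{repeated strategy}.

\begin{lemma}\label{lem:prop}
Let $\delta_K=4/\sqrt{u^3K}$.
\begin{enumerate}
\item[(a)] Over any whole number of blocks, the repeated strategy has rate at most $r$ and distortion at most $(\sqrt{D_p^K(r)}+\delta_K)^2$.
\item[(b)] We have $0\le\sqrt{D_p(r)}-\sqrt{D_p^K(r)}\le\delta_K$, so $D_p$ is nonincreasing, convex and continuous. Restricting the gaps to multiples of $1/K$ gives a finite convex program, whose value $\hat D$ satisfies $|\sqrt{\hat D}-\sqrt{D_p(r)}|\le\delta_K$.
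\item[(c)] We have $D_p(0)=p/(1+p)$, that is, $\rho_p(0)=1+p$. Also, $\rho_p(r)=1$ for $r\ge h(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rounding does not increase the rate, and information adds over independent blocks. Suppose that transmission $k$ is the $i$th of its block. Then $a_k$ differs by at most $G_k/K+G_k\ind\{G_k>i\}$ from the age of the unrounded strategy started afresh in that block. We have $\e G^2\le2/u^2$ and $\sum_{i\ge1}\e[G^2\ind\{G>i\}]\le\e G^3\le6/u^3$. So the root mean square difference is at most $\sqrt2/(uK)+\sqrt{6/(u^3K)}\le\delta_K$, and Minkowski's inequality applies.

(b) Lemma~\ref{lem:cut} with constant $M$ gives $D_p^{K'}\le D_p^{KK'}$ for every $K'$, and (a) bounds the right side. In the finite program the causality constraints are linear, and rounding changes the root distortion by at most $\sqrt2/(uK)$.

(c) At rate zero, $x^K$ is independent of $Z^K$. Given $x^K$, the mean $m_k$ and the variance $v_k$ of $a_k$ are bounded and satisfy
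\begin{align}
m_k=pm_{k-1}+x_k,\qquad v_k=pv_{k-1}+pu\,m_{k-1}^2 .
\end{align}
Hence $\sum_kv_k=p\sum_km_k^2+O(1)$, and the distortion is the average of $(m_k-1)^2+pm_k^2$, up to $O(1/K)$. This quadratic has minimum $p/(1+p)$, which constant gaps $x_k=u/(1+p)$ attain in the limit. Finally, the choice $x_1=1$ and $x_k=Z_k$ for $k\ge2$ has zero distortion and rate at most $h(p)$.
\end{proof}

\section{Multi-Source Scheduling with Limited Feedback}\label{sec:multi}
Suppose that source-$n$ makes $f_n$ transmissions per unit time and is given $r_n$ bits per transmission. Define
\begin{align}\label{eq:J}
J(R)=\min\left\{\sum_{n=1}^N\frac{w_n\,\rho_{p_n}(r_n)}{2u_nf_n}\ :\ \sum_{n=1}^Ns_nf_n\le1,\ \ \sum_{n=1}^Nr_nf_n\le R,\ \ f_n>0,\ r_n\ge0\right\}.
\end{align}
This program is convex in the variables $f_n$ and $i_n=r_nf_n$. Indeed, its $n$th term is $w_n/(2u_n\Phi_n(f_n,i_n))$, where $\Phi_n(f,i)=f\,(1-D_{p_n}(i/f))$ is concave.

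\begin{theorem}\label{thm:main}
For every $N$ and every reverse link of capacity $R$, we have $\Delta^*\ge J(R)$. In the massive scale regime, $\Delta^*=(1+o(1))J(R)$.
\end{theorem}

\begin{remark}\label{rem:dual}
For $R>0$, Lagrange duality applied to \eqref{eq:J} gives a square-root law,
\begin{align}
J(R)=\sup_{\kappa\ge0}\ \frac1{2(1+\kappa R)}\left(\sum_{n=1}^N\sqrt{\frac{w_n}{u_n}\,\min_{r\ge0}\,\rho_{p_n}(r)(s_n+\kappa r)}\right)^2 .
\end{align}
Each feedback bit is charged as $\kappa$ units of service time. Given $\kappa$, the best number of bits per transmission of a source does not depend on its weight.
\end{remark}

\subsection{Proof of the Lower Bound}
Fix a scheme with finite weighted AoI and a horizon $T$. Draw in advance, for each source, the sequences of its outcomes and service times. Let $\mathbf Z_n$ be the outcome sequence of source-$n$. Let $\Omega$ consist of all service time sequences and all randomness of the scheme, and let $V$ be the outputs of the link uses up to time $T$. Put $I_n=I(\mathbf Z_n;\Omega,V)$. The $\mathbf Z_n$ and $\Omega$ are mutually independent and the link is memoryless, so
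\begin{align}\label{eq:info}
\sum_nI_n\le I(\mathbf Z_1,\dots,\mathbf Z_N;V\mid\Omega)\le RT .
\end{align}
Let $M_n$ be the number of source-$n$ transmissions that start before $T$. For every $c>0$, Wald's identity gives
\begin{align}\label{eq:time}
\sum_n\e M_n\cdot\e\min\{S_n,c\}\le T+c .
\end{align}
Choose a sequence $T\to\infty$ along which $\e M_n/T\to f_n$ and $I_n/T\to i_n$ for all $n$. By \eqref{eq:info} and \eqref{eq:time}, $\sum_ni_n\le R$ and $\sum_ns_nf_n\le1$.

Now fix a source, drop its index, and fix $\theta>0$ and $K$. Let $t_k$ be the minimum of $T$ and the start time of its $k$th transmission. Put $x_k=\min\{(t_{k+1}-t_k)/\theta,1\}$. The gaps and $M$ are functions of $(\Omega,V)$. The times $t_1,\dots,t_{k+1}$ are decided before $Z_{k+1},Z_{k+2},\dots$ are used. So Lemma~\ref{lem:cut} applies with $I=I_n$.

Split $[0,T]$ at $t_1$ and at the start of every later successful transmission. The age area is at least $\sum Y^2/2$, where $Y$ ranges over the lengths of the pieces. For each piece,
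\begin{align}
\frac{Y^2}2=\theta Y-\frac{\theta^2}2\Big(1-(Y/\theta-1)^2\Big).
\end{align}
If the piece ends at transmission $k+1$, then either $a_k=Y/\theta$ or $1\le a_k\le Y/\theta$. In both cases $(Y/\theta-1)^2\ge(a_k-1)^2$. For the first and last pieces we drop the square. Since $Z_{k+1}$ is independent of $a_k$ and $\ind\{M>k\}$,
\begin{align}\label{eq:area}
\e\int_0^T\Delta_n(t)\,dt\ \ge\ \theta T-\theta^2-\frac{u\theta^2}2\Big(\e M-\e\sum_{1\le k<M}(a_k-1)^2\Big).
\end{align}

The sum in Lemma~\ref{lem:cut} has at most $K$ further terms. Since $x_k=0$ for $k>M$, each of them is at most $G_M^2$, with $G_0=0$. The event $G_M=j\ge1$ requires an index $i\le M$ that is followed by $j-1$ failures. Hence $\e G_M^2\le c^2+\e M\sum_{j>c}j^2p^{j-1}$ for every $c$, and so $\e G_M^2=o(T)$.

If $f_n=0$, then \eqref{eq:area} shows that the average age is at least $\theta$ for every $\theta$, a contradiction. So $f_n>0$, and we put $r_n=i_n/f_n$. By \eqref{eq:area} and Lemma~\ref{lem:cut}, along the chosen sequence,
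\begin{align}
\liminf\frac1T\,\e\int_0^T\Delta_n(t)\,dt\ \ge\ \theta-\frac{u_nf_n\theta^2}2\big(1-D^K_{p_n}(r_n)\big).
\end{align}
Let $K\to\infty$ and take $\theta=\rho_{p_n}(r_n)/(u_nf_n)$. The right side becomes $\rho_{p_n}(r_n)/(2u_nf_n)$. Summing with the weights gives $\Delta\ge J(R)$. \qed

\subsection{Scheduler Construction}
Assume \eqref{eq:A} and let $(f_n,r_n)$ attain \eqref{eq:J}. In the rest of this section, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$.

\begin{lemma}\label{lem:freq}
We have $f_n=\Theta(1/N)$ for all $n$.
\end{lemma}

\begin{proof}
Since $0\le D_p\le1/2$, we have $f/2\le\Phi_n(f,i)\le f$. Moreover, for $t>0$,
\begin{align}
t/2\le\Phi_n(f+t,i)-\Phi_n(f,i)\le t .
\end{align}
The left inequality holds because a concave homogeneous function is superadditive. The right one holds because $fD_p(i/f)$ is nondecreasing in $f$. Hence $\sum_ns_nf_n=1$ at the optimum. Moving a little channel time from one source to another, with all $i_n$ fixed, cannot reduce the objective. So the numbers $w_n/(u_ns_nf_n^2)$ are within a factor $8$ of each other, and \eqref{eq:A} gives the claim.
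\end{proof}

Fix $\varepsilon\in(0,1/10]$. We will choose large integers $K,H,B,F$ in this order, independently of $N$, and then let $N\to\infty$.

Give source-$n$ the repeated strategy of rate at most $r_n$. By Lemma~\ref{lem:prop}, for large $K$ its distortion is at most $D_n'=D_{p_n}(r_n)+\varepsilon\le3/5$. Let $\bar x_n$ be its mean gap, averaged over a block. Over any whole number of blocks, let $\bar a$ and $\bar a_2$ be the averages of $\e a_k$ and $\e a_k^2$. From \eqref{eq:level}, $\bar a\le\bar x_n/u_n$. Also $1-D'_n\le2\bar a-\bar a_2\le\bar a^2/\bar a_2$. Therefore
\begin{align}\label{eq:moments}
\bar x_n\ge\frac{u_n}5,\qquad\bar a_2\le\frac{(\bar x_n/u_n)^2}{1-D'_n}.
\end{align}

Divide time into \emph{cells} of length $\ell=\varepsilon N$, and group the cells into \emph{frames} of $F$ cells. Put
\begin{align}
\lambda_n=\frac{1+3\varepsilon}{f_n\ell\,\bar x_n}=\Theta(1/\varepsilon).
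\end{align}
In the \emph{ideal process} of a frame, the sources act independently and start their strategies afresh. Source-$n$ transmits in the cells $c_1,c_2,\dots$ that lie in the frame, where $c_1$ is uniform on $\{1,\dots,H\}$ and
\begin{align}\label{eq:cells}
c_{k+1}=c_k+y_k,\qquad y_k=\lceil\lambda_nx_k\rceil+2 .
\end{align}
Each $y_k$ is at most a constant $y_{\max}=O(1/\varepsilon)$, and we take $H\ge y_{\max}$.

The monitor communicates the gaps by means of the following result of Li and El Gamal \cite{li}. Let $(U,X)$ be finite-valued with $I=I(U;X)$. There is a random variable $\omega$, independent of $U$, such that $X$ is a function of $(U,\omega)$ and the conditional entropy of $X$ given $\omega$ is at most $I+\log(I+1)+4$. Thus, with $\omega$ shared, an encoder that sees $U$ can make a decoder produce $X$ with exactly the prescribed conditional law. It needs a prefix code of mean length at most $I+\log(I+1)+5$.

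Partition the sources into $\lceil N/B\rceil$ groups of size at most $B$. After each cell, apply this result to each group with a fresh $\omega$, conditionally on the first cells and the earlier gaps of the group. Here $X$ lists the next gaps of the members that transmitted in the cell, and $U$ lists their outcomes so far in their current blocks. With one extra flag bit, we send $X$ verbatim when that is shorter. Each codeword then has at most $1+B\lceil\log(K+1)\rceil$ bits. When all codewords are conveyed correctly, the gaps have exactly their ideal law, and different groups are independent.

Algorithm~\ref{alg:frame} describes a frame. By \eqref{eq:cells}, the message about cell $j$ is first needed in cell $j+2$. If $R=0$, the gaps are independent of the outcomes. They are then drawn from the shared randomness and nothing is sent.

\begin{algorithm}[t]
\caption{One frame of the scheme}\label{alg:frame}
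\begin{algorithmic}
\State If the server is busy when the frame starts, it starts no transmission in this frame.
\State Draw the first cell of each source from the shared randomness.
\For{$j=1$ \textbf{to} $F$}
\State \textbf{Server:} serve each source due in cell $j$ once, starting none after the cell ends.
\State \textbf{Monitor:} at the end of cell $j$, concatenate the codewords of all groups.
\State \textbf{Monitor:} pad or truncate the result to $\lfloor(1-\varepsilon)R\ell\rfloor$ bits.
\State \textbf{Monitor:} send it with a channel code in the first $\ell-d$ time units of cell $j+1$.
\State \textbf{Server:} at the end of cell $j+1$, decode the gaps and apply \eqref{eq:cells}.
\EndFor
\State Messages about the last two cells are omitted, and invalid messages are ignored.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Asymptotic Optimality}
Consider a frame that starts with a free server. We say that it \emph{fails} if the transmissions of some cell do not finish within the cell, or a message is truncated, or a message is decoded wrongly. Until the first such event, the frame follows the ideal process.

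\begin{lemma}\label{lem:fail}
For large enough $H$ and $B$, and any fixed $F$, the failure probability tends to zero as $N\to\infty$.
\end{lemma}

\begin{proof}
We work in the ideal process. Attach to the $k$th transmission of a block the number $\iota_k$, which is the mutual information between $Z^k$ and $x_k$ given the realized $x^{k-1}$, with indices counted within the block. Then $\iota_k\le\log(K+1)$. By the chain rule, the sum of the $\iota_k$ over a block of source-$n$ has mean at most $Kr_n$.

Since $c_1$ is uniform, the probability that source-$n$ transmits in a given cell is $1/H$ times the mean number of its transmissions in a window of $H$ cells, for the process with a fixed start. The same holds for the mean attached information. The blocks are i.i.d. Their duration is at most $Ky_{\max}$ cells and has mean at least $K\lambda_n\bar x_n$. By Wald's identity, the mean number of blocks that start in the window is at most $(H+Ky_{\max})/(K\lambda_n\bar x_n)$. At most one other block meets the window. Whether a block starts in the window depends only on earlier blocks. Hence, in any cell, the transmission probability and the mean attached information of source-$n$ are at most
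\begin{align}
\frac{f_n\ell}{1+3\varepsilon}+\frac{C}{H}\qquad\text{and}\qquad\frac{r_nf_n\ell}{1+3\varepsilon}+\frac CH,
\end{align}
where $C$ depends only on $\gamma,\varepsilon$ and $K$.

For large $H$, the constraints in \eqref{eq:J} show that the total service time of a cell has mean at most $(1-2\varepsilon)\ell$. Its variance is at most $\gamma N$. By Chebyshev's inequality, it exceeds $\ell$ with vanishing probability.

Now let $R>0$. For large $H$, the total attached information of a cell has mean at most $(1-2\varepsilon)R\ell$. The members of a group are independent given their past gaps, so the information of a group is the sum of their attached numbers. The mean message length is therefore at most
\begin{align}
(1-2\varepsilon)R\ell+\lceil N/B\rceil\Big(\log\big(B\log(K+1)+1\big)+6\Big)\le(1-\tfrac32\varepsilon)R\ell
\end{align}
for large $B$ and $N$. The length is a sum of $\lceil N/B\rceil$ independent bounded terms, so truncation has vanishing probability. Finally, $d=o(\ell)$, so the rate of the channel code stays below capacity by a fixed margin. By the channel coding theorem, its maximal error probability can be made to vanish. A union bound over the $F$ cells completes the proof.
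\end{proof}

We next bound the age of one source in the ideal process. We drop its index, measure time in cells, and let the process continue beyond cell $F$. Cell $j$ is the interval $[j-1,j)$. The \emph{virtual age} at time $t$ is $t$ minus the latest $c_k\le t$ with $Z_k=1$, or $t$ if there is none. In a frame that does not fail, the true age started from zero exceeds the virtual age by at most one cell.

Let $b_0=c_1$ and $b_k=(1-Z_k)b_{k-1}+y_k$. The virtual age area over $[0,c_{M+1}]$ is $\frac12(\sum_{k=1}^MZ_kb_{k-1}^2+b_M^2)$, and
\begin{align}\label{eq:b}
b_k\le\lambda a_k+3G_k+H\ind\{Z_1=\dots=Z_k=0\}.
\end{align}
Let $M$ be the smallest multiple of $K$ that is at least $(1+\varepsilon)F/(\lambda\bar x)$. By Hoeffding's inequality, $\pr(c_{M+1}<F)$ is exponentially small in $F$. On that event the area over the frame is still at most $F^2$. By \eqref{eq:moments}, \eqref{eq:b} and Minkowski's inequality, the mean virtual area over the frame is at most
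\begin{align}
\frac{uM}2\left(\frac{\lambda\bar x}{u\sqrt{1-D'}}+O(1)\right)^2+o(F)\qquad\text{as }F\to\infty,
\end{align}
uniformly over the sources. Recall that $\lambda\bar x=\Theta(1/\varepsilon)$, $\ell\lambda\bar x=(1+3\varepsilon)/f$ and $\ell=O(\varepsilon/f)$. Thus, for large $F$, the virtual age plus one cell has a mean area over the frame, in the original time units, of at most
\begin{align}\label{eq:ideal}
(1+O(\varepsilon))\,F\ell\,\frac{\rho_p(r)}{2uf}.
\end{align}

It remains to join the frames. A \emph{cycle} runs from the start of a frame with a free server to the next such start. The cycles are i.i.d., and their length $L$ satisfies $F\ell\le L\le2F\ell+S_{\max}$. Here $S_{\max}$ is the longest service time in the cycle, and $\e S_{\max}^2\le FN\gamma=o(\ell^2)$. By Lemma~\ref{lem:fail}, $\e[L^2\ind\{\text{failure}\}]=o(\ell^2)$ as $N\to\infty$.

For a cycle started from age zero, let $Q$ be the age area and let $A$ be the final age. Let $T_1$ be the time of the first delivery, or $L$ if there is none, and let $\pi$ be the probability of no delivery. Then $\e Q$ is at most \eqref{eq:ideal} plus $o(\ell^2)$. In the ideal process any $H$ consecutive cells contain a transmission. So $\e A$ and $\e T_1$ are $O(H\ell)$, and $\pi\le p+o(1)$.

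The true initial age of a cycle is independent of that cycle. Its mean is at most $\e A/(1-\pi)$, by induction on the cycles. It adds its value times $T_1$ to the area. Since $\lceil T/(F\ell)\rceil$ cycles cover $[0,T]$, the average age of the source is at most
\begin{align}
\frac1{F\ell}\left(\e Q+\frac{\e A\cdot\e T_1}{1-\pi}\right)\le(1+O(\varepsilon))\frac{\rho_p(r)}{2uf}+O\Big(\frac{H^2\ell}F\Big)+o(\ell).
\end{align}
Take $F\ge H^2$, so that the last two terms are $O(\varepsilon/f)$. Summing with the weights gives $\Delta^*\le(1+O(\varepsilon))J(R)$ for all large $N$. Since $\varepsilon$ is arbitrary, Theorem~\ref{thm:main} follows. \qed

\section{A Closed Form for the Age Factor}\label{sec:closed}
For $y\ge0$, define
\begin{align}
\Gamma_u(y)=y\log\Big(1+\frac uy\Big)+u\log\Big(1+\frac yu\Big)=(u+y)\,h\Big(\frac u{u+y}\Big).
\end{align}
This is $u$ times the entropy of a geometric variable on $\{0,1,\dots\}$ with mean $y/u$. It is increasing and concave, with $\Gamma_u'(y)=\log(1+u/y)$, $\Gamma_u(0)=0$ and $\Gamma_u(p)=h(p)$. Define
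\begin{align}
\varphi_p(r)=\Gamma_u^{-1}\big(h(p)-r\big)\quad\text{for }0\le r\le h(p),
\end{align}
and $\varphi_p(r)=0$ for $r>h(p)$. By Lemma~\ref{lem:prop}(c), $\rho_p(r)=1+\varphi_p(r)$ at $r=0$ and for $r\ge h(p)$.

\begin{theorem}\label{thm:closed}
For every $\epsilon>0$ there is $\varphi_0>0$ such that, for all $p\in[0,1)$ and $r\ge0$ with $\varphi_p(r)\le\varphi_0$,
\begin{align}\label{eq:sharp}
(1-\epsilon)\varphi_p(r)\le\rho_p(r)-1\le(1+\epsilon)\varphi_p(r).
\end{align}
Moreover, there is an absolute constant $C_0$ such that $\varphi_p(r)/C_0\le\rho_p(r)-1\le C_0\varphi_p(r)$ for all $p$ and $r$.
\end{theorem}

The first statement covers nearly reliable channels at all rates, every channel at rates near $h(p)$, and very lossy channels with many bits per delivered packet.

\subsection{False and Late Acknowledgments}
We use two strategies. The first sometimes treats a failure as a success. The second keeps retransmitting for a random time after a success.

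\begin{lemma}\label{lem:upper}
Let $p\in(0,1)$.
\begin{enumerate}
\item[(a)] With $\varphi=\varphi_p(r)$, we have $\rho_p(r)\le1+\varphi/(u+\varphi)$.
\item[(b)] For $y>0$, we have $\rho_p(r)\le1+y$ whenever
\begin{align}\label{eq:late}
r\ge\frac{\Gamma_u(p+y)-\Gamma_u(y)}{1+y}.
\end{align}
\item[(c)] For $b>0$, we have $\rho_p(bu)\le1+p/(2^b-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x_k=c$ after a success. After a failure, let $x_k=c$ with probability $\varphi/p$ and $x_k=0$ otherwise, independently over $k$. The rate is $h(p)-\Gamma_u(\varphi)\le r$. Put $\xi=\varphi/(u+\varphi)$. In the limit, $a_k/c$ is geometric with mean $1/(1-\xi)$ and second moment $(1+\xi)/(1-\xi)^2$. The choice $c=(1-\xi)/(1+\xi)$ gives distortion $\xi/(1+\xi)$.

(b) Use gaps in $\{0,1\}$. If $(1-Z_k)a_{k-1}=0$, let $x_k=1$ with probability $u/(u+y)$. In all other cases let $x_k=0$. Then $a_k$ is a Markov chain on $\{0,1\}$, and we draw $x_1=a_1$ from its stationary law, independently of the outcomes. In stationarity,
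\begin{align}
\pr(a_k=0)=\frac y{1+y},\qquad\pr\big((1-Z_k)a_{k-1}=0\big)=\frac{u+y}{1+y},\qquad\pr(x_k=1)=\frac u{1+y}.
\end{align}
So the distortion is $y/(1+y)$. By the chain rule, the rate is at most
\begin{align}
h\Big(\frac u{1+y}\Big)-\frac{u+y}{1+y}\,h\Big(\frac u{u+y}\Big),
\end{align}
which is the right side of \eqref{eq:late}.

(c) Since $\Gamma_u'(y)\le(u/y)\log e$, the right side of \eqref{eq:late} is at most $u\log(1+p/y)$. Take $y=p/(2^b-1)$.
\end{proof}

\subsection{Lower Bounds on the Feedback Rate}
If the distortion is small, the transmission times nearly reveal the outcomes. We prove two versions of this statement. The first recovers the outcomes one at a time. The second locates each success from the previous one, and remains accurate when successes are rare.

\begin{lemma}\label{lem:lower}
Let $0<\eta\le1/4$, $0<D\le\eta^2/2$ and $D_1=D/(1-2\eta)^2$. If $D_p(r)\le D$, then
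\begin{align}
h(p)-r&\le h(D_1)+2D/\eta^2,\label{eq:lowA}\\
h(p)-r&\le\Gamma_u(D_1)+5u\,(D/\eta^2)\log(1/D)\qquad\text{when }u\le1/2.\label{eq:lowB}
\end{align}
\end{lemma}

\begin{proof}
Take a $K$-strategy of rate at most $r$ and distortion at most $D$. We will let $K\to\infty$.

Given $(Z^{k-1},x^K)$, the age $a_k$ takes one of two known values, which differ by $a_{k-1}$. Call $k$ \emph{clear} if $a_{k-1}$ and one of these two values are both within $\eta$ of $1$. By Markov's inequality, the mean number of indices that are not clear is at most $1+2KD/\eta^2$. At a clear index, guess the value of $Z_k$ that puts $a_k$ within $\eta$ of $1$. A wrong guess forces $|a_k-1|\ge1-2\eta$, so the mean number of wrong guesses is at most $KD_1$. Hence the conditional entropy of $Z^K$ given $x^K$ is at most $1+2KD/\eta^2+Kh(D_1)$. This gives \eqref{eq:lowA}.

For \eqref{eq:lowB}, put $\beta=D/\eta^2$ and $m=D_1/u$. Let $k_1<k_2<\cdots$ be the successes in $\{1,\dots,K\}$, and put $k_0=0$ and $x_0=0$. Call success $j$ \emph{good} if $j\ge2$ and $|a_{k_j-1}-1|\le\eta$, and \emph{bad} otherwise. Since $Z_{k+1}$ is independent of $a_k$, the mean number of bad successes is at most $1+uK\beta$.

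Let $\mu_j$ be the first $k$ with $x_{k_{j-1}}+\dots+x_k>1+\eta$, or $K+1$ if there is none. It is determined by $x^K$ and $k_{j-1}$. If $j$ is good, the gaps from $k_{j-1}$ to $k_j-1$ sum to a number in $[1-\eta,1+\eta]$. Hence $\mu_j\ge k_j$, and $a_k\le2\eta$ for $k_j\le k<\mu_j$. These intervals are disjoint for different good successes, because the age just before a good success exceeds $2\eta$. Therefore
\begin{align}\label{eq:dist}
\e\sum_{j\text{ good}}(\mu_j-k_j)\le KD_1=uKm .
\end{align}

Let $n_j=k_j-k_{j-1}-1$ and $c=\lceil\ln(1/\beta)/u\rceil$. Each bad success has $n_j\le c+(n_j-c)^+$, and $\e\sum_j(n_j-c)^+\le Kp^{c+1}\le K\beta$. The mean number of failures is $pK$, and the final run of failures has bounded mean. Hence
\begin{align}\label{eq:fails}
\e\sum_{j\text{ good}}n_j\ge pK-K\beta\big(\ln(1/\beta)+2\big)-o(K).
\end{align}

Define a sub-probability law $W(z^K\mid x^K)$ by generating the successes in order. With probability $\beta$, draw the next success, or the absence of one, from its law under i.i.d.\ outcomes. With probability $1-\beta$, place it at $\mu_j-t$, where $t\ge0$ has probability $\frac1{1+m}(\frac m{1+m})^t$. Discard placements outside $(k_{j-1},K]$. Let $P$ be the law of $Z^K$. Nonnegativity of divergence gives
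\begin{align}
Kr\ge I(Z^K;x^K)\ge\e\log\frac{W(Z^K\mid x^K)}{P(Z^K)} .
\end{align}
Each bad success, and the final step, contributes at least $\log\beta$ to the logarithm. Each good success contributes at least
\begin{align}
\log(1-\beta)+\log\frac1{u(1+m)}-(\mu_j-k_j)\log\Big(1+\frac1m\Big)+n_j\log\frac1p .
\end{align}
The mean number of good successes lies between $uK(1-\beta)-1$ and $uK$. Also $\log\frac1{u(1+m)}\le\log\frac1D$, and $\log\frac1p\le2u$ for $u\le1/2$. Use \eqref{eq:dist} and \eqref{eq:fails}, divide by $uK$, and let $K\to\infty$. We obtain
\begin{align}
\frac ru\ge\frac{h(p)-\Gamma_u(D_1)}u-\Big(\log\frac1{1-\beta}+\beta\log\frac1\beta+\beta\log\frac1D+2\beta\Big(\ln\frac1\beta+2\Big)\Big).
\end{align}
Since $D\le\beta\le1/2$ and $\log(1/D)\ge5$, the last bracket is at most $5\beta\log(1/D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}
Write $\varphi=\varphi_p(r)$. The case $\varphi=0$ follows from Lemma~\ref{lem:prop}(c), so let $\varphi>0$. Fix $\eta\in(0,1/4]$. Below, ``small'' means smaller than a threshold that depends only on $\eta$. The function $\sigma(t)=t\log(1+1/(2t))$ is increasing. By concavity of $\Gamma_u$,
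\begin{align}\label{eq:gain}
\Gamma_u((1+\eta)y)-\Gamma_u(y)\ge\eta y\,\Gamma_u'(2y)=\eta u\,\sigma(y/u).
\end{align}

\emph{Upper bound.} If $p\le\eta$, Lemma~\ref{lem:upper}(a) gives $\rho_p(r)-1\le\varphi/(1-\eta)$. If $p>\eta$, put $y=(1+\eta)\varphi$. By concavity, $\Gamma_u(p+y)\le h(p)+y\log(1/p)\le h(p)+3u\varphi/\eta$. By \eqref{eq:gain}, $\Gamma_u(y)\ge h(p)-r+\eta u\sigma(\varphi)$. For small $\varphi$ we have $\eta\sigma(\varphi)\ge3\varphi/\eta$. Then \eqref{eq:late} holds, and $\rho_p(r)-1\le(1+\eta)\varphi$.

\emph{Lower bound.} Since $\rho_p(r)-1\ge D_p(r)$, we may assume that $D_p(r)<\varphi$. Take any $D$ with $D_p(r)<D<\varphi$. We show that $\varphi\le(1+\eta)D_1$ when $\varphi$ is small. Put $u_0=\eta^3/10$.

Suppose that $u\le u_0$. For small $D$,
\begin{align}
\eta\,\sigma(D_1/u)\ge\eta\,\sigma(D/u_0)\ge\frac{\eta D}{2u_0}\log\frac1D=\frac{5D}{\eta^2}\log\frac1D .
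\end{align}
So \eqref{eq:lowB} and \eqref{eq:gain} give $\Gamma_u(\varphi)\le\Gamma_u((1+\eta)D_1)$, as required.

Suppose that $u>u_0$. Then $\Gamma_u(\varphi)\ge\varphi\log(u_0/\varphi)$, and \eqref{eq:lowA} gives
\begin{align}
\varphi\log\frac{u_0}\varphi\le D_1\log\frac e{D_1}+\frac{2D_1}{\eta^2}.
\end{align}
The right side is increasing in $D_1$. For small $\varphi$, it is less than the left side at $D_1=\varphi/(1+\eta)$. Hence again $\varphi\le(1+\eta)D_1$.

Letting $D$ decrease to $D_p(r)$ gives $\rho_p(r)-1\ge(1-2\eta)^2\varphi/(1+\eta)$. Choosing $\eta$ small proves \eqref{eq:sharp}.

Finally, let $\varphi_0\le1$ correspond to $\epsilon=1/2$, and suppose that $\varphi>\varphi_0$. Then $\rho_p(r)-1\le1\le\varphi/\varphi_0$. Increasing $r$ until $\varphi_p(r)=\varphi_0$ shows that $\rho_p(r)-1\ge\varphi_0/2\ge\varphi_0\varphi/2$. So $C_0=2/\varphi_0$ works. \qed

\section{Consequences and Numerical Examples}\label{sec:num}
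Without the feedback constraint, \eqref{eq:J} has value $\Delta_0$, attained at the frequencies $f_n^0$, where
\begin{align}
\Delta_0=\frac12\Big(\sum_n\sqrt{w_ns_n/u_n}\Big)^2,\qquad f_n^0=\frac{\sqrt{w_n/(u_ns_n)}}{\sum_m\sqrt{w_ms_m/u_m}} .
\end{align}
Inequalities \eqref{eq:time} and \eqref{eq:area} do not use the limit on the feedback, and they give $\Delta\ge\Delta_0$ even with perfect feedback. By Theorem~\ref{thm:main}, $\Delta_0$ is therefore the age-aware optimum to first order in the massive scale regime. At the other end, $J(0)=\frac12(\sum_n\sqrt{w_ns_n(1+p_n)/u_n})^2$.

At the frequencies $f_n^0$, packets are delivered at rate $\Lambda=\sum_nu_nf_n^0$, and the drop process has entropy rate $R^*=\sum_nf_n^0h(p_n)$.

\begin{corollary}\label{cor:main}
The following hold in the massive scale regime.
\begin{enumerate}
\item[(a)] $\Delta^*/\Delta_0\to1$ if and only if $R\ge R^*-o(1)$.
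\item[(b)] If $R\ge b\Lambda$ for some $b>0$, then $\Delta^*/\Delta_0\le1+1/(2^b-1)+o(1)$.
\item[(c)] If all sources have the same fixed $p$ and $s$, then $\Delta^*/\Delta_0\to\rho_p(sR)$. Let $R=b\Lambda$, and take $N\to\infty$ first and $p\to1$ next. Then every limit point of $\Delta^*/\Delta_0-1$ is $(1+o(1))2^{-b}$ as $b\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Suppose that $R\ge R^*-o(1)$. Use the frequencies $f_n^0$, and set $r_n=(h(p_n)-t)^+$ with the least $t\ge0$ that meets the feedback constraint. Let $\tau_n=s_nf_n^0$, which is a probability distribution on the sources. By \eqref{eq:A}, $h(p_n)-r_n\to0$ in $\tau$-probability. Since $u_n\ge1/\gamma$ and $\Gamma_u$ increases with $u$, also $\varphi_{p_n}(r_n)\to0$ in $\tau$-probability. The objective equals $\Delta_0\sum_n\tau_n\rho_{p_n}(r_n)$, which is $(1+o(1))\Delta_0$ by Theorem~\ref{thm:closed}.

Conversely, take an optimum of \eqref{eq:J} and put $z_n=f_n/f_n^0$. Since $\sum_n\tau_nz_n\le1$,
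\begin{align}
\frac{J(R)}{\Delta_0}-1\ge\sum_n\tau_n\,\frac{(z_n-1)^2+\rho_{p_n}(r_n)-1}{z_n}.
\end{align}
If the left side vanishes, then $z_n\to1$ and $\rho_{p_n}(r_n)\to1$ in $\tau$-probability. We have $h(p_n)-r_n\le\Gamma_1(\varphi_{p_n}(r_n))$, so Theorem~\ref{thm:closed} gives $(h(p_n)-r_n)^+\to0$ in $\tau$-probability. Hence $R\ge\sum_n\tau_nz_nr_n/s_n\ge R^*-o(1)$.

(b) Take $f_n=f_n^0$ and $r_n=bu_n$, and apply Lemma~\ref{lem:upper}(c).

(c) By concavity and monotonicity, $\sum_n\Phi_n\le(1-D_p(sR))/s$. The Cauchy--Schwarz inequality then gives $J(R)\ge\Delta_0\rho_p(sR)$, with equality for $f_n=f_n^0$ and $r_n=sR$. When $R=b\Lambda$ we have $sR=bu$. For fixed $y>0$, $\Gamma_u(y)/u=\log(ey/u)+o(1)$ as $u\to0$, and likewise $h(p)/u=\log(e/u)+o(1)$. So $\varphi_p(bu)\to2^{-b}$, and \eqref{eq:sharp} applies.
\end{proof}

As an example, take unit service times and $p=0.9$. Without feedback, the weighted AoI is at least $1.9\Delta_0$. Table~\ref{tab:rates} evaluates our formulas for this case. About a quarter of a bit per slot reduces the limiting factor to $1.1$. The table also shows that $1+\varphi_p$ is not exactly $\rho_p$ at intermediate rates, since late acknowledgments do slightly better.

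\begin{table}[h]
\centering
\caption{Feedback bits per slot for a target limiting value of $\Delta^*/\Delta_0$, with $p=0.9$.}\label{tab:rates}
\begin{tabular}{|l|c|c|c|c|}
\hline
Target $1+y$ & 1.20 & 1.10 & 1.05 & 1.00\\ \hline
Sufficient rate, from \eqref{eq:late} & 0.185 & 0.258 & 0.323 & 0.469\\ \hline
Closed-form estimate $h(p)-\Gamma_u(y)$ & 0.194 & 0.269 & 0.331 & 0.469\\ \hline
\end{tabular}
\end{table}

As a second example, take unit service times and $p=0.1$, with a reverse link that carries one bit per slot and erases half of the bits. Its capacity of $0.5$ exceeds $h(0.1)\approx0.469$. By Corollary~\ref{cor:main}(a), this link is as good as perfect feedback to first order, even with a delay of $o(N)$ slots.

\section{Conclusions}\label{sec:conc}
We have determined, to first order in the number of sources, the minimum weighted AoI of a network with bounded heterogeneity, packet errors and a reverse link of limited capacity. The answer is a square-root law in which feedback bits are charged as service time. The age-agnostic and age-aware optima are its two ends, and the second is reached at the entropy rate of the drop process.

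Several questions remain open. At intermediate rates the age factor is given by convex programs, and our closed form is only an approximation to it. The construction uses large constants, and we have not found its speed of convergence in $N$. Finally, it needs one encoder that sees the outcomes of many sources. In a downlink where each user reports only its own outcomes, the best trade-off may be worse.

\begin{thebibliography}{99}
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.}, 39(5), 2021.
\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.}, 26(6), 2018.
\bibitem{eywa} C.~Li, S.~Li, Q.~Liu, Y.~T. Hou, W.~Lou, and S.~Kompella. Eywa: A general approach for scheduler design in AoI optimization. In \emph{IEEE INFOCOM}, 2023.
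\bibitem{gamgam} E.~O. Gamgam, N.~Akar, and S.~Ulukus. Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling. arXiv:2311.18791.
\bibitem{source} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar. Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors. arXiv:2406.15541.
\bibitem{zhu} Y.~Zhu, Y.-H. Lo, Y.~Lin, and Y.~Zhang. Age of information for constrained scheduling with imperfect feedback. arXiv:2512.02332.
\bibitem{munari} A.~Munari and L.~Badia. The role of feedback in AoI optimization under limited transmission opportunities. arXiv:2208.14128.
\bibitem{banerjee} S.~Banerjee and S.~Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback. arXiv:2611.36546.
\bibitem{zhao} Z.~Zhao and I.~Kadota. Optimizing age of information without knowing the age of information. arXiv:2501.06688.
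\bibitem{kang} J.~Kang and W.~Yu. Minimum feedback for collision-free scheduling in massive random access. \emph{IEEE Trans. Inf. Theory}, 67(12), 2021.
\bibitem{kalor} A.~E. Kal{\o}r, R.~Kotaba, and P.~Popovski. Common message acknowledgments: Massive ARQ protocols for wireless access. \emph{IEEE Trans. Commun.}, 70(8), 2022.
\bibitem{gp} A.~K. Gorbunov and M.~S. Pinsker. Nonanticipatory and prognostic epsilon entropies and message generation rates. \emph{Probl. Inf. Transm.}, 9(3), 1973.
\bibitem{tsm} S.~Tatikonda, A.~Sahai, and S.~Mitter. Stochastic linear control over a communication channel. \emph{IEEE Trans. Autom. Control}, 49(9), 2004.
\bibitem{sr} E.~Shafieepoorfard and M.~Raginsky. Sequential empirical coordination under an output entropy constraint. \emph{IEEE Trans. Inf. Theory}, 64(10), 2018.
\bibitem{li} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 64(11), 2018.
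\bibitem{bedekar} A.~S. Bedekar and M.~Azizo\u{g}lu. The information-theoretic capacity of discrete-time queues. \emph{IEEE Trans. Inf. Theory}, 44(2), 1998.
\bibitem{verdu} S.~Verd\'u. The exponential distribution in information theory. \emph{Probl. Inf. Transm.}, 32(1), 1996.
\end{thebibliography}

\end{document}
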